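# Consistency of the Admissible IMM-Feedback Particle Filter: A Proof Without Stochastic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the consistency theorem of Yang, Blom and Mehta [1] for the interacting multiple model-feedback particle filter (IMM-FPF). The theorem says that, in each mode, a particle started from the correct prior has the posterior as its conditional distribution. The setting is the scalar mean-field model of [1], with Lipschitz drifts and continuous observation functions. As in [1], the filter is assumed to exist with admissible controls. The observation functions may be unbounded, and the process noise may vanish.

The proof rests on one Itô calculation, in which the particles are inserted into a Feynman–Kac function of the signal. It does not use the Kushner–Stratonovich equation, the forward equation of the particles, or a uniqueness theorem for either. The same calculation covers both exact mode probabilities and those computed by the filter.

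## I. INTRODUCTION

Tracking a maneuvering target requires the joint estimation of a continuous state and a discrete mode. The IMM algorithm [2] does this with one Kalman filter per mode. The IMM-FPF of [1] replaces these by feedback particle filters [3], [4], coupled through an additional control. Its justification is a consistency theorem [1, Thm. 2]: the controlled particles reproduce the posterior in every mode.

A complete proof along the established route has four parts:

(i) The Kushner–Stratonovich (K-S) equation is derived for the posterior, and then conditioned on the mode by Itô's quotient rule.

(ii) A stochastic forward equation is derived for the conditional density of a particle.

(iii) The two equations are shown to coincide.

(iv) Their common form, a nonlinear system of stochastic PDEs, is shown to have only one solution.

In [1], the basic equations in (i) and (ii) are taken from earlier work, (iii) is carried out, and (iv) is left implicit. For a single mode, the shortest version of (iii) that we know is the weak-form calculation in [5, App. A]. A Stratonovich version appears in [6, Lem. 3.3], where uniqueness is quoted from [7] for smooth bounded coefficients. Uniqueness under weaker conditions is the subject of [8], [9].

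The observation made here is that a standard tool for part (iv) can be applied directly to the particles, and the two stochastic PDEs then become unnecessary. We run the filter up to some time and let the true model continue from there. With suitable weights on the modes, the expected outcome does not depend on the time of this handover. Handing over at the start gives the posterior, and handing over at the end gives the particle distribution. For Lipschitz drifts, continuous observation functions and admissible controls, this proves consistency using only textbook stochastic calculus.

The ingredients have known sources. Pairing complex exponentials of the observation with a backward PDE is Bensoussan's method for uniqueness of the Zakai equation [10]; see also [7, Ch. 4]. The weights are the usual unnormalized form of a finite-state filter. The integration by parts that removes the gain is the one in [5, App. A]. Stopping, followed by a test against the sign of the error, is also used in the uniqueness proof of [11]. The contribution is to combine these devices at the level of the particles.

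Sec. II describes the model and the backward equation. Sec. III states the consistency theorem and the identity behind it. All proofs are in the Appendix.

## II. PROBLEM FORMULATION AND BACKWARD EQUATION

### A. Model, Assumptions and Notation

The model consists of three processes:

(i) The mode $\theta_t\in\{1,\dots,M\}$ is a Markov chain with rate matrix $Q=(q_{ml})$, whose rows sum to zero. Every mode has positive initial probability.

(ii) The state $X_t\in\mathbb R$ satisfies
$$dX_t=a(X_t,\theta_t)\,dt+\sigma(\theta_t)\,dB_t. \tag{1}$$

(iii) The observation $Z_t\in\mathbb R$ satisfies
$$dZ_t=h(X_t,\theta_t)\,dt+dW_t,\qquad Z_0=0. \tag{2}$$

The standard Wiener processes $B,W$ and the pair $(X_0,\theta)$ are mutually independent, and $\theta$ is independent of $X_0$ given $\theta_0$. Write $Y_t=(X_t,\theta_t)$, $a^m=a(\cdot,m)$, $h^m=h(\cdot,m)$ and $\sigma^m=\sigma(m)$.

**Assumption A1.** Each $a^m$ is Lipschitz and each $h^m$ is continuous.

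Let $\mathcal Z_t$ be the completed observation filtration. The posterior is described by the probabilities $\mu_t^{*m}=\mathsf P\{\theta_t=m\mid\mathcal Z_t\}$ and the distributions $\rho_m^*(\cdot,t)$ of $X_t$ given $\theta_t=m$ and $\mathcal Z_t$. Primes denote $x$-derivatives, $\langle\rho,\varphi\rangle$ is the integral of $\varphi$ against $\rho$, and $i=\sqrt{-1}$.

Fix an arbitrary horizon $T$, and define an equivalent measure by
$$\frac{d\tilde{\mathsf P}}{d\mathsf P}=\exp\Big(-\int_0^T h(Y_s)\,dW_s-\frac12\int_0^T h(Y_s)^2\,ds\Big).$$
Given $Y$, the integrand $h(Y_s)$ is a bounded deterministic function of time. By the Cameron–Martin formula, $\tilde{\mathsf P}$ is therefore a probability measure under which $Z$ is a Wiener process independent of $Y$. Let $\Lambda_t>0$ be the density of $\mathsf P$ with respect to $\tilde{\mathsf P}$ on $\mathcal Z_t$.

### B. Backward Equation

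Fix $t\le T$. Let $\Phi(y,z)$ be a bounded Borel function of $y=(x,m)$ and of a continuous path $z$ on $[0,t]$ with $z_0=0$. For $s\le t$, define its *prediction*
$$V_s(y,z)=\mathsf E\big[\Phi(Y_t,Z)\mid Y_s=y,\ Z=z\text{ on }[0,s]\big].$$
Precisely, the model is restarted from $y$ at time $s$ with fresh noise, and the path $z|_{[0,s]}$ is continued by (2). Thus
$$|V_s|\le\sup|\Phi|,\qquad V_t=\Phi,\qquad \mathsf E\,V_0(Y_0,0)=\mathsf E\,\Phi(Y_t,Z).$$

For a deterministic real step function $r$, put
$$\varepsilon_s(z)=\exp\Big(i\int_0^s r\,dz+\frac12\int_0^s r^2\,d\xi\Big).$$
The process $\varepsilon_s=\varepsilon_s(Z)$ is bounded, and $d\varepsilon_s=ir_s\varepsilon_s\,dZ_s$. If $\Phi=f(y)\varepsilon_t(z)$ with $f$ smooth and compactly supported, averaging over $W$ gives
$$V_s(y,z)=\varepsilon_s(z)\,v(s,y),\qquad v(s,y)=\mathsf E_{s,y}\Big[f(Y_t)\exp\Big(i\int_s^t r_\xi h(Y_\xi)\,d\xi\Big)\Big], \tag{3}$$
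where $\mathsf E_{s,y}$ refers to the restarted model. Write $v_m(s,x)=v(s,(x,m))$ and $\mathcal L_m\varphi=a^m\varphi'+\frac12(\sigma^m)^2\varphi''$.

The next result is the classical Feynman–Kac formula. Appendix A gives a proof that allows $\sigma^m=0$.

**Theorem 1.** *Suppose $a,h$ are smooth, $a',a''$ are bounded, and $h$ has compact support. Then $v,v',v''$ are bounded and continuous, and*
$$|v'|\le C(1+\|h'\|_\infty), \tag{4}$$
*where $C$ depends only on $f,r,T$ and a bound for $|a'|$. Between the jumps of $r$,*
$$\partial_s v_m+\mathcal L_m v_m=-irh^m v_m-\sum_l q_{ml}v_l. \tag{5}$$

## III. CONSISTENCY OF THE IMM-FEEDBACK PARTICLE FILTER

The particles of a given mode are identically distributed, so one representative $X^m$ per mode suffices. In the Itô form used in [1, App. B], it evolves as
$$
\begin{aligned}
dX_t^m={}&\big[a^m+u^m+\tfrac12\mathsf K^m(\mathsf K^m)'\big]dt+\sigma^m dB_t^m\\
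&+\mathsf K^m\big[dZ_t-\tfrac12(h^m+\hat h_t^m)\,dt\big],
\end{aligned} \tag{6}
$$
with all functions evaluated at $X_t^m$. Here $\rho_m(\cdot,t)$ is the conditional density of $X_t^m$ given $\mathcal Z_t$, and $\hat h_t^m=\langle\rho_m,h^m\rangle$. The initial values $X_0^m$ and Wiener processes $B^m$ are independent of one another and of the model.

The gain $\mathsf K^m(x,t)$ and the interaction control $u^m(x,t)$ solve
$$(\rho_m\mathsf K^m)'=-(h^m-\hat h_t^m)\rho_m, \tag{7}$$
$$(\rho_m u^m)'=\sum_l c_{lm}(\rho_m-\rho_l),\qquad c_{lm}=q_{lm}\frac{\mu_t^l}{\mu_t^m}. \tag{8}$$
The fluxes $\rho_m\mathsf K^m$ and $\rho_mu^m$ are absolutely continuous in $x$ and vanish at infinity. The probability vector $\mu_t$ is specified in the statements below.

**Assumption A2 (admissibility).** Each $X^m$ is a strong solution of (6). The fields $\rho_m,\mathsf K^m,u^m$ are $\mathcal Z_t$-progressively measurable, and $\mathsf K^m$ is $C^1$ in $x$. The process $\mu$ is $\mathcal Z_t$-adapted and continuous, with positive entries. For every $t$, almost surely,
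$$J_t:=\sum_m\int_0^t\big\langle\rho_m,\ (\mathsf K^m)^2+(h^m)^2+|\mathsf K^m(\mathsf K^m)'|+|u^m|\big\rangle\,ds<\infty.$$

*Remark 1.* The paper [1] lists no conditions on the coefficients and refers to [4] for admissibility. A1 and A2 make the standing conditions explicit. A Lipschitz drift and a strong solution with a density are part of the usual well-posedness hypothesis [12, Rem. 3.4]. Finiteness of $J_t$ is a pathwise, time-integrated form of the moment bounds used for admissibility in [4, Def. 1, Thm. 2, Cor. 1].

The following theorem is [1, Thm. 2], in which the exact mode probabilities enter (8).

**Theorem 2.** *Assume A1 and A2, and let the controls satisfy (7)–(8) with $\mu=\mu^*$. If $\rho_m(\cdot,0)=\rho_m^*(\cdot,0)$ for all $m$, then for every $t>0$, almost surely,*
$$\rho_m(\cdot,t)=\rho_m^*(\cdot,t),\qquad m=1,\dots,M.$$

An implementation has no access to $\mu^*$. It computes $\mu$ from the particle averages:
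$$d\mu_t^m=\sum_l q_{lm}\mu_t^l\,dt+(\hat h_t^m-\bar h_t)\,\mu_t^m\,(dZ_t-\bar h_t\,dt),\qquad \bar h_t=\sum_l\mu_t^l\hat h_t^l. \tag{9}$$
This case corresponds to [1, Cor. 1].

**Corollary 1.** *Theorem 2 remains true if, instead of $\mu=\mu^*$, the process $\mu$ solves (9) with $\mu_0=\mu_0^*$. In that case $\mu_t=\mu_t^*$ almost surely, and $\sum_m\mu_t^m\rho_m(\cdot,t)$ is the conditional density of $X_t$ given $\mathcal Z_t$.*

### A. The Handover Identity

Both results follow from one identity. Attach to the modes the weights that solve the linear equation
$$dw_t^m=\sum_l q_{lm}w_t^l\,dt+\hat h_t^m w_t^m\,dZ_t,\qquad w_0=\mu_0^*. \tag{10}$$
It has a unique continuous adapted solution, since $\int_0^t(\hat h_s^m)^2ds\le J_t<\infty$. Define the mismatch
$$\delta_{lm}=c_{lm}w^m-q_{lm}w^l,$$
which vanishes whenever $w$ is proportional to $\mu$. To keep all expectations finite, set
$$R_s=J_s+\sup_{\xi\le s}\sum_m\Big(|w_\xi^m|+\frac1{\mu_\xi^m}\Big),\qquad \tau=t\wedge\inf\{s:R_s\ge n\},$$
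where $n>R_0$. The process $R$ is finite, continuous, nondecreasing and $\mathcal Z_s$-adapted.

**Proposition 1.** *Assume A1, A2, (7)–(8), and $\rho_m(\cdot,0)=\rho_m^*(\cdot,0)$ for all $m$. For every bounded Borel $\Phi$,*
$$
\begin{aligned}
\tilde{\mathsf E}\sum_m w_\tau^m V_\tau(X_\tau^m,m,Z)={}&\mathsf E\,\Phi(Y_t,Z)\\
&+\tilde{\mathsf E}\int_0^\tau\sum_{l,m}\delta_{lm}\,\big\langle\rho_l-\rho_m,\,V_s(\cdot,m,Z)\big\rangle\,ds.
\end{aligned} \tag{11}
$$

The left side is the expected outcome when the filter hands over to the model at time $\tau$. Appendix B proves (11). Appendix C shows that the mismatch is zero and deduces Theorem 2 and Corollary 1.

## IV. CONCLUSION AND FUTURE WORK

Under A1 and A2, consistency of the IMM-FPF follows from the single identity (11). Each control has one role in it. The gain turns the observation terms into an exact $x$-derivative, and the interaction control cancels the jumps of the mode.

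Two questions are outside the scope of both [1, Thm. 2] and this paper:

(i) Conditions on the model that guarantee the existence of a filter satisfying A2.

(ii) Error bounds for finitely many particles with approximate gains.

## APPENDIX

### A. Derivation of the backward equation (5)

Given $\theta$ and $B$, equation (1) is an ordinary integral equation with additive forcing. Its solution started from $x$ at time $s$ satisfies
$$\partial_xX_\xi=\exp\int_s^\xi a'(Y_\eta)\,d\eta,\qquad \partial_x^2X_\xi=\partial_xX_\xi\int_s^\xi a''(Y_\eta)\,\partial_xX_\eta\,d\eta.$$
Both derivatives are bounded by deterministic constants. Differentiating (3) under the expectation gives (4) and the boundedness of $v,v',v''$. Their continuity in $(s,x)$ follows from time homogeneity and dominated convergence, since the chain almost surely does not jump at a given time.

For $s_0<s$, the Markov property gives
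$$v(s_0,y)=\mathsf E_{s_0,y}\Big[v(s,Y_s)\exp\Big(i\int_{s_0}^s r_\xi h(Y_\xi)\,d\xi\Big)\Big].$$
Expand the right side by Itô's formula, with the function $v(s,\cdot)$ held fixed. Subtract $v(s,y)$, divide by $s-s_0$, and let $s_0\uparrow s$. This gives (5) for the left derivative in $s$. That derivative is continuous between the jumps of $r$, so it is the ordinary derivative there. ∎

### B. Derivation of the handover identity (11)

The particle $X_s^m$ is a function of $Z|_{[0,s]}$ and $(X_0^m,B^m)$. The latter pair is independent of $Z$, with the same law, under both $\mathsf P$ and $\tilde{\mathsf P}$. Hence $\rho_m$ is also the conditional density of $X_s^m$ under $\tilde{\mathsf P}$.

Each term of (11) is the integral of $\Phi$ against a finite signed measure. By uniqueness of Fourier transforms, such a measure is determined by the functions $\Phi=f\varepsilon_t$ of Sec. II-B. It suffices to treat these. By (3), the left side of (11) is then $\tilde{\mathsf E}N_\tau$, where
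$$N_s=\sum_m\varepsilon_s\,w_s^m\,v_m(s,X_s^m).$$
The initial conditions give $\tilde{\mathsf E}N_0=\mathsf E\,v(0,Y_0)=\mathsf E\,\Phi(Y_t,Z)$.

**The calculation.** Suppose first that $a,h$ are as in Theorem 1. Drop the index $m$ from $h,\hat h,\mathsf K,u,\sigma$. By (10) and (6),
$$d(\varepsilon w^m)=\varepsilon\Big[\sum_l q_{lm}w^l+ir\hat h\,w^m\Big]ds+\varepsilon w^m(\hat h+ir)\,dZ,$$
$$
\begin{aligned}
dv_m(s,X_s^m)={}&\Big[\partial_sv_m+\mathcal L_mv_m+uv_m'+\tfrac12\mathsf K(\mathsf Kv_m')'-\tfrac12(h+\hat h)\mathsf Kv_m'\Big]ds\\
&+\sigma v_m'\,dB^m+\mathsf Kv_m'\,dZ.
\end{aligned}
$$
Apply the product rule, whose cross term is $\varepsilon w^m(\hat h+ir)\mathsf Kv_m'\,ds$, and substitute (5). With $\psi=\frac12\mathsf Kv_m'+irv_m$, the $\tilde{\mathsf P}$-drift of the $m$th summand of $N$ is $\varepsilon$ times
$$w^m\big[\mathsf K\psi'-(h-\hat h)\psi\big]+w^m uv_m'+\sum_l\big(q_{lm}w^lv_m-q_{ml}w^mv_l\big). \tag{12}$$

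Since $R_\tau\le n$, the stopped process $N_{s\wedge\tau}$ is bounded, and (12) is absolutely integrable for $ds\,d\tilde{\mathsf P}$ on $\{s<\tau\}$. The stopped local martingale part is thus dominated by an integrable variable, and has mean zero. So $\tilde{\mathsf E}(N_\tau-N_0)$ is the expected integral of the drift. By conditioning on $\mathcal Z_s$, we may replace (12) in that integral by its average against $\rho_m$.

An integrable function with an integrable derivative has a derivative of integral zero. Apply this to $\rho_m\mathsf K\psi$ and $\rho_muv_m$, as A2 permits. Then (7) and (8) give
$$\big\langle\rho_m,\mathsf K\psi'-(h-\hat h)\psi\big\rangle=\int(\rho_m\mathsf K\psi)'\,dx=0,$$
$$\langle\rho_m,uv_m'\rangle=\sum_l c_{lm}\langle\rho_l-\rho_m,v_m\rangle.$$
Sum the averages of (12) over $m$, exchanging $l$ and $m$ in the last term. The result is
$$\sum_{l,m}\big(c_{lm}w^m-q_{lm}w^l\big)\langle\rho_l-\rho_m,v_m\rangle,$$
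which proves (11) in this case.

**Removal of smoothness.** Under A1, choose smooth compactly supported $h_k\to h$ locally uniformly, with $|h_k|\le|h|+1$. Then choose mollifications $a_k$ of $a$ so fine that
$$\|a-a_k\|_\infty\,(1+\|h_k'\|_\infty)\to0.$$
Each $a_k''$ is bounded, and $|a_k'|$ is at most the Lipschitz constant of $a$. Let $v^k$ be the function (3) for $(a_k,h_k)$. By Gronwall's inequality the corresponding signal paths converge uniformly, so $v^k\to v$ pointwise, with $|v^k|\le\|f\|_\infty$.

Repeat the calculation with $v^k$ in place of $v$, leaving the filter and the weights unchanged. The only new term in (12) is
$$w^m\big[(a^m-a_k^m)(v_m^k)'+ir(h^m-h_k^m)v_m^k\big].$$
Its expected absolute integral over $[0,\tau]$ tends to zero: use (4) for the first part, and dominated convergence with $J_\tau\le n$ for the second. The other terms of the resulting identity contain no derivatives of $v^k$, and converge by bounded convergence. ∎

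### C. Proof of Theorem 2 and Corollary 1

Put $w_t^{*m}=\Lambda_t\mu_t^{*m}$. Fix a mode $m$ and a real Borel function $\varphi$ with $|\varphi|\le1$, and let
$$D=w_t^m\langle\rho_m(\cdot,t),\varphi\rangle-w_t^{*m}\langle\rho_m^*(\cdot,t),\varphi\rangle.$$
We show that $D=0$ almost surely.

Regard $D$ and $R_s$ as Borel functions of the observation path. We may take $R_s(z)$ to be nondecreasing in $s$ and to depend only on $z|_{[0,s]}$, for every $z$. To do so, choose a version at each rational time and take the supremum over rational times up to $s$. Apply (11) to
$$\Phi(x,l,z)=\mathbf 1\{l=m\}\,\varphi(x)\,\mathbf 1\{R_t(z)<n\}\,\operatorname{sgn}D(z).$$

If $\tau<t$, every continuation of the observed path has $R_t\ge n$, so $V_\tau=0$. If $\tau=t$, then $V_\tau=\Phi$. In either case the sum on the left of (11) equals $w_t^m\Phi(X_t^m,m,Z)$. Conditioning on $\mathcal Z_t$, and using $|V_s|\le1$, we obtain
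$$\tilde{\mathsf E}\big[|D|;\,R_t<n\big]\le2\int_0^t\tilde{\mathsf E}\Big[\sum_l|\delta_{lm}(s)|;\,R_s<n\Big]ds. \tag{13}$$
The right side vanishes for both choices of $\mu$.

**Exact probabilities (Theorem 2).** Here $c_{lm}w^{*m}=q_{lm}w^{*l}$, so
$$\delta_{lm}=c_{lm}(w^m-w^{*m})-q_{lm}(w^l-w^{*l}),$$
and $|c_{lm}|\le n|q_{lm}|$ on $\{R_s<n\}$. The right side of (13) is therefore at most $C_n\int_0^t\Delta(s)\,ds$ for a constant $C_n$, where
$$\Delta(s)=\tilde{\mathsf E}\Big[\sum_l|w_s^l-w_s^{*l}|;\,R_s<n\Big]\le n+1.$$
Taking $\varphi=1$ in (13) and summing over $m$ gives $\Delta(t)\le MC_n\int_0^t\Delta(s)\,ds$ for all $t\le T$. By Gronwall's inequality, $\Delta\equiv0$.

**Computed probabilities (Corollary 1).** Let $\Gamma>0$ solve $d\Gamma=\bar h\,\Gamma\,dZ$ with $\Gamma_0=1$. By (9) and the product rule, $\Gamma\mu$ solves (10). Hence $w=\Gamma\mu$ and $\delta_{lm}\equiv0$.

In both cases, letting $n\to\infty$ in (13) gives $D=0$ almost surely, under $\tilde{\mathsf P}$ and hence under $\mathsf P$. The choice $\varphi=1$ gives $w_t=w_t^*$. In the second case this reads $\Gamma_t\mu_t=\Lambda_t\mu_t^*$, so $\mu_t=\mu_t^*$ by normalization.

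Finally, divide $D=0$ by $w_t^m=w_t^{*m}>0$, and let $\varphi$ range over the indicators of intervals with rational endpoints. This gives $\rho_m(\cdot,t)=\rho_m^*(\cdot,t)$ almost surely. Summing over the modes with weights $\mu_t^m=\mu_t^{*m}$ gives the last assertion of Corollary 1. Since $T$ was arbitrary, both results hold for every $t>0$. ∎

*Remark 2.* For $\mu=\mu^*$, the continuity and positivity required in A2 hold automatically. The process $e^{-tQ^{\mathsf T}}\mu_t^*$ is a $(\mathsf P,\mathcal Z_t)$-martingale. It has a continuous version because $\mathcal Z_t$ is a Brownian filtration under the equivalent measure $\tilde{\mathsf P}$. Also, $\mu_t^{*m}\ge\mathsf P(G\mid\mathcal Z_t)$ for $G=\{\theta\equiv m\text{ on }[0,T]\}$. This last martingale never vanishes, since $\tilde{\mathsf P}(G\mid\mathcal Z_T)=\mathsf P(G)>0$ makes its terminal value positive.
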